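# A Takens Theorem for Light Cones: Generic Reconstruction of Every Orbit in (1+1)D Lattices, and Its Failure in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Light-cone methods forecast each point of a spatio-temporal field from the observations in its local past. We ask when this loses nothing, for deterministic lattice dynamics with $m$ hidden variables per site and the same rule and measurement function everywhere. In one spatial dimension, with interactions of range $c$, we prove a local version of Takens's theorem. For a generic rule and a generic scalar measurement, a light cone widened by $2cm$ sites on each side, with horizon $8cm^2$, determines the next hidden state, on every orbit and on lattices of every size. The reconstruction is Hölder continuous on bounded orbits. The margin $2cm$ is exactly optimal for such a theorem, and the horizon must grow quadratically in $m$. With nearest-neighbor interactions in two or more dimensions, the theorem is false. For an open set of systems, the entire observed past fails on some orbits to determine the next observation, even with $2m$ measurements per site. Behind these results is a combinatorial criterion which decides, for any finite window, whether it generically reconstructs every orbit.

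## 1 Introduction

A measured field is usually a partial view of the system which produces it. We record the voltage in a strand of heart tissue but not the states of its ion channels, or one chemical concentration out of many. Forecasts must then use the history of the visible variable in place of the hidden ones.

LICORS (Goerg and Shalizi, 2012) and related methods take this history from the past light cone, on the grounds that influences travel at finite speed. That argument shows that the *hidden* values in the cone suffice for prediction. It does not show that the *observed* values do. For time series, the corresponding gap is closed by the theorem of Takens (1981): generically, $2m+1$ successive measurements determine an $m$-dimensional state. Applied to a whole lattice, this asks for a history proportional to the number of sites. Nor can it be applied to a patch, which receives new, unknown inputs through its boundary at every step.

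We show that in one spatial dimension a fixed finite window nevertheless reconstructs every orbit of a generic deterministic system. We find exactly how far the window must extend beyond the physical light cone, and, for fixed range, the order of its depth. With one measurement per site, such a window exists if and only if the interaction stencil is an arithmetic progression. For the usual stencils in higher dimensions it takes $2m+1$ measurements per site, the number needed with no history at all.

The idea is to count what it costs for two orbits to differ invisibly. Their observations must match, and wherever the difference stops spreading it must cancel exactly. The degrees of freedom flowing in from the surroundings have to pay for both. On a line, the cancellations use up the whole inflow, and nothing is left for the observations. In the plane there is enough for both. The main obstacle is that all points share one rule, so repeated values produce repeated equations, which should not be counted twice. We prove that repetitions never change the outcome of the count.

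Section 2 sets up the problem, and Section 3 gives the criterion for a general window. Section 4 applies it to light cones and derives a forecasting guarantee. Section 5 covers related work and limitations. All proofs are in the Supplementary Material.

## 2 Local Prediction of Partially Observed Fields

### 2.1 Setting and Notation; Windows

Space is $\mathbb Z^d$; finite tori are included as periodic configurations. A **stencil** is a finite non-empty set $\mathcal N\subset\mathbb Z^d$. The **parents** of a point $p=(\mathbf r,t)$ are the points $(\mathbf r+\mathbf u,t-1)$, $\mathbf u\in\mathcal N$. For a field $z$, we write $z[p]$ for the list of its values at the parents of $p$.

**Assumption 2.1 (Local deterministic dynamics).** The hidden field $Z$ and the observed field $X$ satisfy
$$Z(p)=f(Z[p]),\qquad X(p)=g(Z(p)),\tag{1}$$
where $f:(\mathbb R^m)^{\mathcal N}\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R^q$ are locally Lipschitz.

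By translation invariance, it is enough to forecast at the origin $o=(\mathbf 0,0)$. A **window** with past horizon $h_p$ is a finite set $W\subset\mathbb Z^d\times\{-h_p,\dots,-1\}$. Let $\Omega$ consist of $W$, $o$, and all their ancestors back to time $-h_p$. For $R\subset\Omega$, let $R^\circ$ be the set of points of $R$ whose parents all lie in $R$.

An **$\eta$-orbit** is a map $z:\Omega\to\mathbb R^m$ with $\|z(p)-f(z[p])\|\le\eta$ on $\Omega^\circ$. An **orbit** is a $0$-orbit. Orbits are exactly the restrictions to $\Omega$ of solutions of (1) started at time $-h_p$.

For negative results we also allow infinite sets $W$ of points earlier than $o$, and then take $\Omega=\mathbb Z^d\times\mathbb Z_{\le0}$.

### 2.2 Reconstructing States

**Definition 2.2 (Stable reconstruction).** $W$ *reconstructs* $(f,g)$ with exponent $\alpha\in(0,1]$ if for every $B$ there is a $C$ with the following property. For every $\eta\ge0$, any two $\eta$-orbits $z,z'$ bounded by $B$ satisfy
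$$\max_{p\in W}\|g(z(p))-g(z'(p))\|\le\eta\quad\Longrightarrow\quad\|z(o)-z'(o)\|\le C\eta^\alpha .$$

Taking $\eta=0$, the next hidden state, and so the next observation, is a function of the observations in $W$. The function is the same for every site, every time after the first $h_p$, and every lattice size. Hence, whatever the distribution of initial conditions, the conditional invariance assumed by Goerg and Shalizi (2012) holds for one-step forecasts from $W$, and no other data can improve those forecasts.

Some genericity is needed, since $g$ could be constant. We use the notion of Sauer, Yorke and Casdagli (1991).

**Definition 2.3 (Generic success, robust failure).** $W$ *succeeds generically* if there is an $\alpha$ such that, for all locally Lipschitz $f,g$ and Lebesgue-almost all polynomial maps $P,Q$ of degree at most $2|\Omega|$, $W$ reconstructs $(f+P,g+Q)$ with exponent $\alpha$.

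$W$ *fails robustly* if there are smooth $f_0,g_0$ and an $\varepsilon>0$ with the following property. Every continuous pair $(f,g)$ within $\varepsilon$ of $(f_0,g_0)$ on the unit cubes has two orbits, with values in $[0,1]^m$, whose observations agree on $W$ and are at least $1$ apart at $o$.

These properties exclude each other, because the small polynomials have positive measure. Robust failure of an infinite set passes to every window inside it.

## 3 Deciding Which Windows Reconstruct

### 3.1 Counting Equations: Ghosts

Suppose two orbits differ exactly on $D\subset\Omega$. Put $\mu(p)=2$ if $p\in D$, and $\mu(p)=1$ otherwise. Put $\nu(p)=2$ if $p$ has a parent in $D$, and $\nu(p)=1$ otherwise. The pair of orbits has $\mu(p)$ unknown vectors at $p$, and obeys $\nu(p)$ dynamical equations there. If the observations agree on $W$, the excess of scalar unknowns over scalar equations in a finite region $R$ is
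$$\Phi_D(R)=m\sum_{p\in R}\mu(p)-m\sum_{p\in R^\circ}\nu(p)-q\,|D\cap W\cap R| .\tag{2}$$

**Definition 3.1 (Ghost).** A set $D\subset\Omega$ is a *difference pattern* if $o\in D$ and every point of $D\cap\Omega^\circ$ has a parent in $D$. It is a *ghost* for $W$ if also $\Phi_D(R)\ge0$ for all finite $R\subset\Omega$.

For a finite window, the existence of a ghost is a finite combinatorial question, not involving $f$ or $g$.

### 3.2 Repeated Values Do Not Change the Count

Equation (2) treats all equations as distinct. This is wrong for periodic orbits, traveling waves, and any other orbit on which some values recur. A genericity argument applies only after equal values have been identified, so we need a description which forgets positions.

Let $W$ be finite and $n_0=2|\Omega|$. A **diagram** consists of a set $A$ of at most $n_0$ letters, a set $E\subset A^{\mathcal N}$ of at most $n_0$ words, a map $\mathrm{out}:E\to A$, and a forest on $A$ with edge set $F$. It is **overdetermined** if
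$$m|E|+q|F|>m|A| .$$
A **$(\delta,\eta)$-solution** is a map $x:A\to\mathbb R^m$ whose values are pairwise at least $\delta$ apart, with
$$\|f(x(\omega))-x(\mathrm{out}\,\omega)\|\le\eta\quad(\omega\in E),\qquad\|g(x(a))-g(x(b))\|\le\eta\quad(ab\in F).$$
Here $x$ acts on words letter by letter.

**Lemma 3.2 (Overdetermined diagrams are unsolvable).** Let $K=n_0(mn_0+1)+2$. For almost all $P,Q$ as in Definition 2.3, the system $(f+P,g+Q)$ has the following property. For every $B$ and all sufficiently small $\delta>0$, no overdetermined diagram has a $(\delta,\delta^K)$-solution bounded by $B$.

The next lemma connects this to (2). The diagram of a whole region need not be overdetermined when $\Phi_D(R)<0$. However, it becomes so if we keep only the letters and words which occur sufficiently often.

**Lemma 3.3 (Frequent letters).** Let $a,a'$ be arrays of letters on $\Omega$, and suppose a single map $\mathrm{out}$ sends $a[p]$ to $a(p)$ and $a'[p]$ to $a'(p)$ for all $p\in\Omega^\circ$. Let $D=\{p:a(p)\ne a'(p)\}$. Call two letters *linked* if they are joined by a chain of pairs $\{a(p),a'(p)\}$ with $p\in W$.

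If $\Phi_D(R)<0$ for some $R$, then there is an overdetermined diagram whose letters and words occur in the arrays, whose outputs are given by $\mathrm{out}$, and whose edges join linked letters.

### 3.3 Every Ghost Is Realized

To a difference pattern $D$ we attach a system of equations. Its unknown vectors are $z(p)$ for $p\in\Omega$ and $z'(p)$ for $p\in D$; off $D$, the symbol $z'(p)$ means $z(p)$. Its **dynamical equations** are
$$z(p)=f(z[p]),\qquad z'(p)=f(z'[p])\qquad(p\in\Omega^\circ),$$
counted once when they coincide, that is, when $\nu(p)=1$. Its **observation equations** are $g(z(p))=g(z'(p))$ for $p\in D\cap W$.

An **assignment** gives each scalar component of each equation one of the unknown vectors in that equation, using no vector more than $m$ times. It is **backward** if no component of a dynamical equation is given that equation's left-hand side.

**Lemma 3.4 (Ghosts have assignments).** If $D$ is a ghost for a finite window, its system has an assignment.

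**Lemma 3.5 (Assignments give robust failure).** Suppose the system of some difference pattern has an assignment, and that $\Omega$ is finite or the assignment is backward. Then $W$ fails robustly.

Together, the four lemmas settle every finite window.

**Theorem 3.6 (Reconstruction criterion).** For any $d,m,q$, any stencil and any finite window $W$:

(a) if $W$ has no ghost, it succeeds generically;

(b) if $W$ has a ghost, it fails robustly.

## 4 Light Cones

### 4.1 One Spatial Dimension

Let $d=1$ and $\mathcal N=\{-c,\dots,c\}$ with $c\ge1$. The past light cone with margin $w$ is
$$W(w,h_p)=\{(u,-s):\ 1\le s\le h_p,\ |u|\le cs+w\}.$$
The physical light cone has $w=0$.

**Theorem 4.1 (Takens theorem for light cones).** For this stencil and $q=1$:

(a) $W(2cm,\,8cm^2)$ succeeds generically. So does any window which contains the rows $\{(u,-s):|u|\le cs+2cm\}$ for $8cm^2$ consecutive values of $s$.

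(b) $W(2cm-1,\infty)$ fails robustly.

(c) Every window with $h_p<\lfloor m/11\rfloor^2$ fails robustly, however wide it is.

By (b), the physical light cone fails even with an infinite horizon. By (a), the cone drawn with speed $c+1$ and horizon $8cm^2+2cm$ succeeds. So when speed is a control setting, as in LICORS, a generic guarantee for all orbits requires setting it above the true speed. By (a) and (c), for fixed $c$ the Takens number $2m+1$ is replaced by a horizon of order $m^2$.

### 4.2 Other Stencils and Higher Dimensions

Call $\mathbb Z^d\times\mathbb Z_{<0}$ the **entire past**. An arithmetic progression is a set $\{\mathbf a+i\mathbf b:-k\le i\le0\}$ with $k\ge0$ and $\mathbf b\ne\mathbf 0$.

**Theorem 4.2 (Classification of stencils).**

(a) Let $q=1$. If $\mathcal N$ is an arithmetic progression, some finite window succeeds generically. Otherwise the entire past fails robustly.

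(b) Suppose $\mathcal N$ has at least four points, not all on a line. If $q\le2m$, the entire past fails robustly. If $q\ge2m+1$, the window consisting of the parents of $o$ succeeds generically.

Part (b) covers every stencil containing the nearest neighbors in $d\ge2$. In part (a), the stencil $\{0,1,3\}$ fails while $\{0,1,2,3\}$ succeeds. This is consistent, because a rule which ignores one of its arguments is not generic.

### 4.3 Forecasting from One Realization

Because the reconstruction is stable and covers every orbit, it can be learned without stationarity, mixing, or knowledge of $f$ and $g$. For $t>h_p+1$, the **nearest-neighbor forecast** of $X(\mathbf r,t)$ is $X(\mathbf u,s)$, where $(\mathbf u,s)$ has the closest window configuration, in the maximum norm, among points with $h_p<s<t$.

**Corollary 4.3 (Size-independent forecasting).** Suppose $W$ reconstructs $(f,g)$ with exponent $\alpha$, and fix $B$. There is a $C$ with the following property. On any finite torus, let $Z$ be bounded by $B$, and let both equations in (1) hold up to arbitrary errors of norm at most $\sigma\le1$. Then for each $\varepsilon\in(0,1]$, at all but at most $C\varepsilon^{-q|W|}$ time steps, the nearest-neighbor forecast has error at most $C(\varepsilon+\sigma)^\alpha$ at every site.

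The constant does not depend on the size of the torus, the initial condition, or the length of the run.

## 5 Discussion

### 5.1 Related Work

Delay reconstruction is due to Takens (1981), and its almost-every form to Sauer, Yorke and Casdagli (1991). Takens (2002) showed that for non-invertible maps $2m+1$ measurements still generically determine the latest state. For a one-point stencil, our proof of Theorem 4.1(a) gives that same number. Robinson (2005) treats finite-dimensional attractors in infinite-dimensional spaces, and Barański, Gutman and Śpiewak (2020) halve the number of delays by discarding a null set of states. In these results the number of delays grows with the dimension of the whole system or attractor. Likewise, the lattice embedding theorem of Guo and Billings (2003) uses more than twice as many coordinates as there are sites; they approach infinite lattices through auxiliary local systems.

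Local reconstruction was developed as a practical method by Ørstavik and Stark (1998), Parlitz and Merkwirth (2000), and Olbrich, Hegger and Kantz (2000). Isensee, Datseris and Parlitz (2019) use it to estimate hidden fields in excitable media. Light-cone predictive states come from Shalizi (2003), and were extended to continuous-valued data by Goerg and Shalizi (2012). We know of no earlier theorem giving generic reconstruction of every orbit from scalar site measurements in a window independent of the lattice size.

Several of our tools are standard. Lemma 3.2 combines the measure estimate of Sauer, Yorke and Casdagli (1991) with a Borel–Cantelli argument like that of Hunt and Kaloshin (1999). Counting letters minus relations resembles the predimension of Hrushovski (1993), and Lemma 3.3 uses the level-set decomposition familiar from submodular optimization (Lovász, 1983). Lemmas 3.4 and 3.5 are in the spirit of structural controllability (Lin, 1974) and covering relations (Zgliczyński and Gidea, 2004).

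### 5.2 Conclusion

For generic deterministic $(1+1)$D systems of range $c$, forecasting from a suitably widened light cone loses nothing, on any orbit. In higher dimensions, finite propagation speed gives no such guarantee unless there are enough sensors to identify each site's state directly.

The results have limits. They perturb the rule in all of its arguments, so they do not decide restricted families such as diffusively coupled maps. The Hölder exponent from our proof is extremely small, which makes Corollary 4.3 a qualitative guarantee. The negative results exhibit open sets of systems with some unpredictable orbits, and say nothing about how common those orbits are. Finding the best exponent, and a criterion for restricted families of rules, remain open.

## References

Barański, K., Gutman, Y. and Śpiewak, A. (2020). A probabilistic Takens theorem. *Nonlinearity* 33. arXiv:1811.05959.

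Goerg, G. M. and Shalizi, C. R. (2012). LICORS: Light cone reconstruction of states for non-parametric forecasting of spatio-temporal systems. arXiv:1206.2398.

Guo, L. Z. and Billings, S. A. (2003). State space reconstruction and spatio-temporal prediction of lattice dynamical systems. ACSE Research Report 835, University of Sheffield.

Hall, M. (1948). Distinct representatives of subsets. *Bull. Amer. Math. Soc.* 54.

Hrushovski, E. (1993). A new strongly minimal set. *Ann. Pure Appl. Logic* 62.

Hunt, B. R. and Kaloshin, V. Yu. (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12.

Isensee, J., Datseris, G. and Parlitz, U. (2019). Predicting spatio-temporal time series using dimension reduced local states. arXiv:1904.06089.

Lin, C.-T. (1974). Structural controllability. *IEEE Trans. Automat. Control* 19.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

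Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital.* (2) 3.

Olbrich, E., Hegger, R. and Kantz, H. (2000). Local estimates for entropy densities in coupled map lattices. *Phys. Rev. Lett.* 84.

Ørstavik, S. and Stark, J. (1998). Reconstruction and cross-prediction in coupled map lattices using spatio-temporal embedding techniques. *Phys. Lett. A* 247.

Parlitz, U. and Merkwirth, C. (2000). Prediction of spatiotemporal time series based on reconstructed local states. *Phys. Rev. Lett.* 84.

Robinson, J. C. (2005). A topological delay embedding theorem for infinite-dimensional dynamical systems. *Nonlinearity* 18.

Ruzsa, I. Z. (1994). Sum of sets in several dimensions. *Combinatorica* 14.

Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.

Shalizi, C. R. (2003). Optimal nonlinear prediction of random fields on networks. arXiv:math/0305160.

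Takens, F. (1981). Detecting strange attractors in turbulence. In *Lecture Notes in Mathematics* 898. Springer.

Takens, F. (2002). The reconstruction theorem for endomorphisms. *Bull. Braz. Math. Soc.* 33.

Zgliczyński, P. and Gidea, M. (2004). Covering relations for multidimensional dynamical systems. *J. Differential Equations* 202.

---

# Supplementary Material

## A Results Used

- **Hall's theorem** (Hall, 1948). A family of finite sets, possibly an infinite family, has distinct representatives if, for every $n$, any $n$ of its members have at least $n$ elements in their union.
- **The Poincaré–Miranda theorem** (Miranda, 1940). A continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is positive on one face normal to the $i$th axis and negative on the other.
- **Ruzsa's inequality** (Ruzsa, 1994). If $S,S'\subset\mathbb R^2$ are finite, $|S|\ge|S'|$, and $S+S'$ is not contained in a line, then $|S+S'|\ge|S|+2|S'|-3$.

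## B Proofs

### Proof of Lemma 3.2

Let $\theta$ be the vector of coefficients of $(P,Q)$. There are finitely many diagrams up to renaming, and it suffices to treat integer $B$. So fix an overdetermined diagram and $B$, and restrict $\theta$ to a fixed ball. Constants $C$ may depend on these choices and on $f,g$.

Keep $e=m|A|+1$ of the diagram's scalar equations. Their residuals have the form
$$\Gamma(x,\theta)=\Gamma_0(x)+M(x)\theta\in\mathbb R^e,$$
and are Lipschitz in $x$, uniformly in $\theta$.

If $y_1,\dots,y_n$, with $n\le n_0$, are bounded and $\delta$-separated, the interpolating polynomials
$$\prod_{j\ne i}\frac{\langle y-y_j,\,y_i-y_j\rangle}{\|y_i-y_j\|^2}$$
have degree below $n_0$ and coefficients of size at most $C\delta^{-n_0}$. When $x$ is $\delta$-separated, so are the points $x(\omega)$, $\omega\in E$. We can therefore prescribe $P$ at these points and $Q$ at the points $x(a)$. Since $F$ is a forest, we can prescribe the differences of $Q$ along its edges. Thus $M(x)$ has a right inverse of norm at most $C\delta^{-n_0}$, and all $e$ of its singular values are at least $\delta^{n_0}/C$.

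For fixed $x$, the set of $\theta$ with $\|\Gamma(x,\theta)\|\le C\eta$ consequently has measure at most $C(\eta\delta^{-n_0})^e$. The $\delta$-separated maps $x$ bounded by $B$ contain an $\eta$-net of size at most $C\eta^{-m|A|}$. Hence the set of $\theta$ admitting a $(\delta,\eta)$-solution has measure at most
$$C\eta\,\delta^{-n_0e}\le C\eta\,\delta^{-(K-2)} .$$

Take $\delta=2^{-j}$ and $\eta=\delta^{K-1}$. The measures are summable, so almost every $\theta$ admits such a solution for only finitely many $j$. Finally, if $2^{-j}\le\delta<2^{1-j}$ and $j\ge K$, a $(\delta,\delta^K)$-solution is a $(2^{-j},2^{-j(K-1)})$-solution. ∎

### Proof of Lemma 3.3

For a letter $x$ and a word $\omega$, let
$$n_x=\#\{p\in R:\ x\in\{a(p),a'(p)\}\},\qquad n_\omega=\#\{p\in R^\circ:\ \omega\in\{a[p],a'[p]\}\}.$$
Then $\sum_xn_x=\sum_R\mu$ and $\sum_\omega n_\omega=\sum_{R^\circ}\nu$.

Every point counted by $n_\omega$ is counted by $n_{\mathrm{out}\,\omega}$. If $x$ is the letter of $\omega$ at offset $\mathbf u$, translation by $(\mathbf u,-1)$ maps the points counted by $n_\omega$ injectively to points counted by $n_x$. So no word is more frequent than its output or any of its letters.

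For $j\ge1$, let $A_j=\{x:n_x\ge j\}$ and $E_j=\{\omega:n_\omega\ge j\}$. By the previous paragraph, the letters and outputs of $E_j$ lie in $A_j$. Let $F_j$ consist of a spanning tree on $A_j\cap U$ for each class $U$ of linked letters meeting $A_j$. Then $(A_j,E_j,\mathrm{out},F_j)$ is a diagram, and
$$\sum_j|A_j|=\sum_R\mu,\qquad\sum_j|E_j|=\sum_{R^\circ}\nu,\qquad\sum_j|F_j|=\sum_U\Big(\sum_{x\in U}n_x-\max_{x\in U}n_x\Big).$$

Choose one most frequent letter in each class. The last sum is the total of $n_x$ over the letters not chosen. Each $p\in D\cap W\cap R$ carries two distinct letters of one class, at least one of which is not chosen. So $\sum_j|F_j|\ge|D\cap W\cap R|$, and
$$\sum_j\big(m|A_j|-m|E_j|-q|F_j|\big)\le\Phi_D(R)<0 .$$
Some term is negative, and its diagram is overdetermined. ∎

### Proof of Lemma 3.4

For a set $\mathcal X$ of vector equations, let $V(\mathcal X)$ be the set of unknown vectors appearing in them. Let $\Delta(\mathcal X)$ be the number of their scalar components minus $m|V(\mathcal X)|$. By Hall's theorem, with $m$ copies of each unknown, it suffices to show that $\Delta\le0$ always.

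Let $\mathcal X'$ be the image of $\mathcal X$ under the exchange of $z$ and $z'$. Since $|V(\cdot)|$ is submodular,
$$\Delta(\mathcal X\cup\mathcal X')+\Delta(\mathcal X\cap\mathcal X')\ge\Delta(\mathcal X)+\Delta(\mathcal X')=2\Delta(\mathcal X).$$
Both sets on the left are invariant under the exchange, so we may assume that $\mathcal X$ is.

Let $R$ be the set of points carrying the unknowns $V(\mathcal X)$. By invariance, $|V(\mathcal X)|=\sum_R\mu$. The dynamical equations of $\mathcal X$ sit at points of $R^\circ$, and its observation equations at points of $D\cap W\cap R$. Thus $\Delta(\mathcal X)\le-\Phi_D(R)\le0$. ∎

### Proof of Lemma 3.5

**Coordinates.** We refine the assignment so that each scalar equation has its own coordinate of its assigned vector. We also require that if component $i$ of a dynamical equation is assigned to the left-hand side, it gets coordinate $i$.

This is possible because we may permute the assignments of the components within each equation. A vector is the left-hand side of at most two equations, which together use it at most $m$ times. We give them disjoint sets of indices, and give the remaining coordinates to the vector's other uses.

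**Labels.** We label the unknown vectors with finitely many labels. If $\Omega$ is finite, each unknown gets its own label.

Otherwise the assignment is backward. Call the unknowns $z'(p)$, $p\in D$, *primed*, and call a dynamical equation primed if it has a primed argument. Each point has at most one primed and one unprimed dynamical equation. The label of an unknown records whether it is primed, whether it is $z'(o)$, and the use of each of its coordinates. A use by an observation equation is described by the component. A use by a dynamical equation is described by the component, the offset $\mathbf u$, and whether the equation is primed.

In both cases, the labels of the arguments of a dynamical equation determine which coordinate each component gets. In the finite case they also determine the left-hand side.

**The system $(f_0,g_0)$.** Give the labels disjoint closed cubes in $[0,1]^m$, of half-width $r\le1/2$. For $x$ in a cube with center $x_0$, put $\hat x=(x-x_0)/r$.

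On the product of the cubes of the arguments of a dynamical equation, define component $i$ of $f_0$ as follows. If it gets coordinate $j$ of the argument $x$, it equals $3\hat x_j$. If it is assigned to the left-hand side, it equals coordinate $i$ of the center of that side's cube.

On each cube, let component $i$ of $g_0$ equal $\hat x_j$ if coordinate $j$ is used by component $i$ of an observation equation, and $0$ otherwise. As an exception, let $g_0=(2,0,\dots,0)$ on the cube of $z'(o)$. This affects no equation, since $o\notin W$.

These are affine maps on finitely many disjoint compact boxes, so they extend to smooth maps.

**Solving the equations.** Let $(f,g)$ be within $\varepsilon=r/2$ of $(f_0,g_0)$, and confine each unknown to its cube. Consider the residual of a scalar equation when its own coordinate is at either end of its range. Up to an overall sign, it is:

- within $1+\varepsilon$ of $\pm3$, for a dynamical component assigned to an argument;
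- within $\varepsilon$ of $\pm r$, for a dynamical component assigned to the left-hand side;
- within $2\varepsilon$ of $\pm1$, for an observation component, since that component of $g_0$ vanishes on the other vector's cube.

The signs at the two ends are opposite, whatever the other coordinates are. So the Poincaré–Miranda theorem solves any finite set of scalar equations, with all other coordinates frozen. Compactness of the product of the cubes gives a solution of them all. It consists of two orbits with equal observations on $W$, and $\|g(z(o))-g(z'(o))\|\ge2-2\varepsilon\ge1$. ∎

### Proof of Theorem 3.6

Part (b) follows from Lemmas 3.4 and 3.5.

For (a), let $(f,g)$ now denote a perturbed system with the property in Lemma 3.2. Put $J=n_0^2$ and $\alpha=(K+1)^{-J}$, and fix $B$. Let $z,z'$ be $\eta$-orbits bounded by $B$, whose observations differ by at most $\eta$ on $W$. We show that $\|z(o)-z'(o)\|<\eta^\alpha$ whenever $\eta>0$ is below a threshold depending only on $f,g,W,B$. Larger $\eta$ are absorbed into the constant, and $\eta=0$ follows by taking a limit.

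Suppose instead that $\|z(o)-z'(o)\|\ge\eta^\alpha$. Let $\delta_j=\eta^{\alpha(K+1)^j}$, so that $\delta_0=\eta^\alpha$ and $\delta_J=\eta$. The values of $z$ and $z'$ have fewer than $J$ pairwise distances. Hence some interval $[\delta_{j+1},\delta_j)$, $0\le j<J$, contains none of them. Put $\delta=\delta_j$, so that $\delta\le\eta^\alpha$ and $\eta\le\delta^{K+1}$.

For small $\eta$ we have $2\delta^{K+1}<\delta$, so being closer than $\delta^{K+1}$ is an equivalence relation on these values. Replace each value by a representative of its class. This gives arrays $a,a'$ whose distinct letters are at least $\delta$ apart, with $a(o)\ne a'(o)$.

By the Lipschitz property, $a$ and $a'$ are $C\delta^{K+1}$-orbits whose observations differ by at most $C\delta^{K+1}$ on $W$. Equal words thus have outputs within $2C\delta^{K+1}<\delta$ of each other, and so have equal outputs. Therefore Lemma 3.3 applies to the arrays, and $D=\{a\ne a'\}$ is a difference pattern.

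Since $D$ is not a ghost, $\Phi_D(R)<0$ for some $R$, and Lemma 3.3 gives an overdetermined diagram. Linked letters have observations within $n_0C\delta^{K+1}\le\delta^K$ of each other. The letters themselves are then a $(\delta,\delta^K)$-solution bounded by $B$. For small $\eta$ this contradicts Lemma 3.2. ∎

### Proof of Theorem 4.1

Put $k=2c$, and change coordinates from $(u,t)$ to $(j,t)$ with $j=u+ct$. The parents of $(j,t)$ become $(j-k,t-1),\dots,(j,t-1)$. Row $s$ of the cone with margin $w$ becomes $-ks-w\le j\le w$.

**(a) The widened cone has no ghost.** This part works for any integer $k\ge0$. Let
$$w=km,\qquad T=(2m-1)(2w+1)+2,$$
and suppose $W$ contains rows $s_0,\dots,s_0+T-1$ of the cone with margin $w$. For $k=2c\ge2$ we have $T\le8cm^2$.

Let $D$ be a difference pattern. Following parents from $o$ gives points $(\gamma_s,-s)\in D$ with $\gamma_0=0$ and $\gamma_{s-1}-k\le\gamma_s\le\gamma_{s-1}$. Put
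$$I_s=[\gamma_s-w,\gamma_s+w]\times\{-s\},\qquad R=\bigcup_{s=s_0}^{s_0+T-1}I_s\subset W .$$

For $s>s_0$, each block of $k+1$ consecutive points of $I_s$ is the parent set of a point of $I_{s-1}$, and these points make up $R^\circ$. Charging each point of $R^\circ$ to the row of its parents, we write $\Phi_D(R)=\sum_s\psi_s$. Row $s_0$ is charged nothing, so
$$\psi_{s_0}\le(2m-1)(2w+1).$$

Now take $s>s_0$. Let $n=2w+1$, and let $\ell_1,\ell_2,\dots$ be the lengths of the maximal runs of $I_s\setminus D$. The sum of $\mu$ over $I_s$ is $2n-\sum_i\ell_i$. Of the $n-k$ blocks, exactly $\sum_i(\ell_i-k)_+$ miss $D$, so the corresponding sum of $\nu$ is $2(n-k)-\sum_i(\ell_i-k)_+$. Therefore
$$\psi_s=2km-m\sum_i\min(\ell_i,k)-|D\cap I_s| .\tag{3}$$

The center of $I_s$ lies in $D$ and contributes $-1$ to (3). Each run lies on one side of it. A side with a run of length at least $k$ contributes at most $-km$. On a side with no such run, each of the $w=km$ points contributes at most $-1$. So $\psi_s\le-1$, and
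$$\Phi_D(R)\le(2m-1)(2w+1)-(T-1)=-1 .$$
Thus there is no ghost, and Theorem 3.6(a) applies.

**(b) The margin is optimal.** Let $W=\{(j,t):j<km,\ t<0\}$, which contains $W(2cm-1,\infty)$. Let $D=\{(j,t):j\ge0,\ t\le0\}$. We assign the dynamical equations at $(j,t+1)$ to unknowns at time $t$, as follows.

- For $j<0$, all components go to $z(j-k,t)$.
- For $j\ge0$, all components of the equation for $z'$ go to $z'(j,t)$.
- For $j\ge0$, let $i=\min(\lfloor j/k\rfloor,m)$. The equation for $z$ sends $i$ components to $z(j,t)$ and $m-i$ to $z(j-k,t)$.

No unknown is used more than $m$ times. For $0\le j<km$, the unknown $z(j,t)$ is used $i+(m-i-1)=m-1$ times, so we can also give it the observation equation at $(j,t)$. The assignment is backward, and Lemma 3.5 applies.

**(c) The horizon must be quadratic.** Let $L=\lfloor m/11\rfloor\ge1$. Divide the times $-L^2<t\le0$, in increasing order, into blocks $i=1,\dots,L$ of length $L$. Let $H_i$ be the largest power of two dividing $i$. Through block $i$, let $b_t$ take the values
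$$1,2,\dots,H_i,1,\dots,1 .$$
Put $D=\{(j,t):0\le j<b_t\}$. Since $b_{t+1}\le b_t+1$, its restriction to $\Omega$ is a difference pattern for any window with $h_p<L^2$. By Theorem 3.6(b), it suffices to show $\Phi_D(R)\ge0$ for every finite $R$, even when all points count as observed.

*The cost of a row.* Let
$$R_t=\{j:(j,t)\in R\},\qquad R_t^+=R_t\cap[0,\infty),\qquad Y_t=\{j:(j,t+1)\in R^\circ\}.$$
Then $Y_t\subset R_{t+1}$ and $Y_t+\{-k,\dots,0\}\subset R_t$. Since $\nu(j,t+1)=2$ exactly when $0\le j<b_t+k$,
$$\begin{aligned}\kappa_t&:=\sum_{j\in R_t}\mu(j,t)-\sum_{j\in Y_t}\nu(j,t+1)\\&=|R_t\setminus Y_t|+|(R_t\setminus Y_t)\cap[0,b_t)|-|Y_t\cap[b_t,b_t+k)| .\end{aligned}\tag{4}$$

Suppose the last set has $n\ge1$ elements. Then $\min Y_t\le b_t+k-n$. The $k$ integers just below $\min Y_t$ belong to $R_t\setminus Y_t$, and at least $n$ of them are below $b_t$. So in every case
$$\kappa_t\ge|R_t^+\setminus Y_t|\ge\max\big(0,\ |R_t^+|-|R_{t+1}^+|\big).\tag{5}$$

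We also claim that
$$\kappa_t=0\ \text{ and }\ R_t^+\ne\emptyset\quad\Longrightarrow\quad b_t\le|R_t^+| .\tag{6}$$
Indeed, (5) gives $R_t^+\subset Y_t$, so $R_t^+$ is an interval starting at $0$. Also $\min R_t\notin Y_t$, so (4) forces $Y_t$ to meet $[b_t,b_t+k)$. This proves (6).

*Summing over time.* We have
$$\Phi_D(R)\ge m\sum_t\kappa_t-\sum_{t:\,R_t^+\ne\emptyset}b_t .$$
Take a maximal run of consecutive times with $R_t^+\ne\emptyset$, and let $\kappa$ be the sum of $\kappa_t$ over it. It is enough to show that the sum of $b_t$ over the run is at most $11L\kappa$.

Telescoping (5) gives $1\le|R_t^+|\le\kappa$ throughout the run. By (6), a time in the run with $b_t>\kappa$ has $\kappa_t\ge1$. So there are at most $\kappa$ such times.

Block $i$ has total at most $L+H_i^2/2$. All blocks together have total at most
$$L^2+\tfrac12\sum_{2^e\le L}(L/2^e)\,4^e\le2L^2,$$
which settles the case $\kappa\ge L$.

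Suppose $\kappa<L$, and choose $a$ with $2\kappa<2^a\le4\kappa$. A block with $2^a\mid i$ has more than $\kappa$ times with $b_t>\kappa$, so it does not lie wholly in the run. The whole blocks of the run therefore lie strictly between consecutive multiples of $2^a$. Since $\sum_{0<i<2^a}H_i^2\le4^a/2$, their total is at most
$$2^aL+4^a/4\le4\kappa L+4\kappa^2\le8\kappa L .$$
The run meets at most two further blocks. In these, the times with $b_t\le\kappa$ contribute at most $2\kappa L$, and the others at most $\kappa L$. The sum is at most $11L\kappa$, as required. ∎

### Proof of Theorem 4.2

**Positive statements.** If $\mathcal N=\{\mathbf a+i\mathbf b:-k\le i\le0\}$, the injection $(j,t)\mapsto(j\mathbf b-t\mathbf a,\,t)$ carries the parent sets of the previous proof to those of $\mathcal N$. The image of the window in part (a) of that proof therefore has no ghost.

If $q\ge2m+1$, let $W$ consist of the parents of $o$. Any difference pattern contains some $p\in W$, and $\Phi_D(\{p\})=2m-q<0$. In both cases Theorem 3.6(a) applies.

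**A sumset bound.** Suppose $\mathcal N$ is not an arithmetic progression, so that $|\mathcal N|\ge3$. We recall the classical bound
$$|S+\mathcal N|\ge|S|+|\mathcal N|\qquad\text{for finite }S\subset\mathbb Z^d\text{ with }|S|\ge2 .\tag{7}$$
To see it, list $S$ lexicographically as $\mathbf s_1<\mathbf s_2<\cdots$. The set $\mathcal N$ splits into at least two maximal progressions with step $\mathbf s_2-\mathbf s_1$, so $\{\mathbf s_1,\mathbf s_2\}+\mathcal N$ has at least $|\mathcal N|+2$ elements. The $|S|-2$ points $\mathbf s_i+\max\mathcal N$, $i\ge3$, are larger than all of these.

**The difference pattern.** After a shear $(\mathbf r,t)\mapsto(\mathbf r+t\mathbf a,t)$ with $\mathbf a\in\mathcal N$, we may assume $\mathbf 0\in\mathcal N$. Let $W$ be the entire past and $D=\{\mathbf 0\}\times\mathbb Z_{\le0}$.

By Lemma 3.5, it suffices to assign the dynamical equations at time $t+1$, and the observation equation at time $t$, to unknowns at time $t$, for each $t<0$. A finite non-empty set $S$ of sites carries
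$$n(S)=|S|+|S\cap(-\mathcal N)|$$
dynamical equations. Any collection of dynamical equations whose set of sites is $S$ has at least one argument at each site of $S+\mathcal N$.

**Failure in (a).** We give each vector equation an unknown vector of its own. We have $n(S)\le|S+\mathcal N|$, by (7) if $|S|\ge2$ and directly if $|S|=1$. This verifies Hall's condition for collections of dynamical equations.

The observation equation involves both unknowns at $\mathbf 0$. A collection which includes it therefore involves at least $|S+\mathcal N|+1$ unknowns at time $t$, and Hall's condition holds again.

**Failure in (b).** Since $q\le2m$, we can assign the components of the observation equation to the two unknowns at $\mathbf 0$. It remains to give each dynamical equation its own unknown at another site. Hall's condition follows if
$$n(S)\le|(S+\mathcal N)\setminus\{\mathbf 0\}| .$$

If $|S|=1$, then $n(S)\le2\le|\mathcal N|-1$. If $|S|\ge2$ and $S\not\supset-\mathcal N$, then $n(S)\le|S|+|\mathcal N|-1$, and (7) suffices.

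If $S\supset-\mathcal N$, map $\mathbb Z^d$ linearly into $\mathbb R^2$, injectively on $S+\mathcal N$ and keeping $\mathcal N$ non-collinear. Ruzsa's inequality and $|\mathcal N|\ge4$ give
$$|S+\mathcal N|\ge|S|+2|\mathcal N|-3\ge n(S)+1 .$$
So a backward assignment exists in this case too. ∎

### Proof of Corollary 4.3

All observed window configurations lie in a bounded subset of $\mathbb R^{q|W|}$ depending only on $g$ and $B$. Divide it into at most $C\varepsilon^{-q|W|}$ cells of diameter at most $\varepsilon$. Call a time exceptional if some site's configuration falls in a cell not visited at an earlier time. There are no more exceptional times than cells.

At any other time, every site has an earlier neighbor within $\varepsilon$. Lift $Z$ to $\mathbb Z^d$, and translate the point and its neighbor to $o$. This gives two $\sigma$-orbits whose noiseless observations differ by at most $\varepsilon+2\sigma$ on $W$. By Definition 2.2, their states at $o$ differ by at most $C(\varepsilon+2\sigma)^\alpha$. Applying the locally Lipschitz map $g$, and adding at most $2\sigma\le2\sigma^\alpha$ for observation error, gives the bound. ∎
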